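\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\setlist[enumerate]{label=\upshape(\roman*),leftmargin=*}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bt}{{\bm\theta}}
\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}
\newcommand{\bv}{{\bm v}}
\newcommand{\be}{{\bm\eta}}
\newcommand{\est}{\widehat{\bm\theta}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{\bf Tensor-BEKK Estimation: A Short Pathwise Proof of
Consistency and Asymptotic Normality}
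\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Financial returns are often classified along several dimensions at once, and
the Tensor-BEKK (T-BEKK) model of Gong and Jiang describes the conditional
covariance of such arrays with few parameters. Inference in this model rests on
the strong consistency and asymptotic normality of the Gaussian quasi-maximum
likelihood estimator. Standard proofs of such results expand the likelihood
equations, and must therefore show that the derivatives of the covariance
recursion forget their initial values. We give a short, self-contained proof in
which this step does not occur. The total effect of the initial values on the
quasi-log-likelihood converges uniformly to a continuous function, so it cancels
when two consistent sequences are compared. Both results then follow from one
inequality and one elementary ergodic lemma, with the martingale central limit
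theorem applied in the last line. No assumption is added. The argument also
gives an almost sure Bahadur representation that requires no fourth moment of
the innovations.
\end{abstract}

\noindent\textbf{Keywords:} BEKK model; tensor-valued time series;
quasi-maximum likelihood; initial values; Bahadur representation.

\section{Introduction}

Returns grouped by region, sector and asset class form a tensor at each date,
and an unrestricted model for their conditional covariance soon has too many
parameters. \citet{gj} address this problem with the Tensor-BEKK (T-BEKK) model,
in which each coefficient of the BEKK recursion of \citet{ek} is a Kronecker
product over the tensor modes. Their central theoretical result is that the
Gaussian quasi-maximum likelihood estimator (QMLE) is strongly consistent and
asymptotically normal \citep[Theorems~3.5 and~3.6]{gj}. Their spillover tests,
portmanteau diagnostic and factor extension all build on it. For the
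corresponding theory of vector models, see \citet{jeantheau}, \citet{cl} and
\citet[Section~10.4]{fz19}.

Every proof of such a result must connect the computable criterion
$\widetilde L_T$, which starts from arbitrary initial values, with its
stationary version $L_T$. The established proofs of asymptotic normality do so
in two main ways. The first approach expands the equation
$\nabla\widetilde L_T(\est_T)=\bm 0$. Besides the approximation of the criterion
needed for consistency, it requires
\begin{equation}\label{eq:usual}
\sqrt T\,\|\nabla\widetilde L_T(\bt_0)-\nabla L_T(\bt_0)\|\xrightarrow{p}0,
\qquad
\sup_{\bt\text{ near }\bt_0}
\|\nabla^2\widetilde L_T(\bt)-\nabla^2L_T(\bt)\|\xrightarrow{p}0;
\end{equation}
see \citet{fz12}, \citet[Section~A.3.6]{bks} and, for a recent example,
\citet[Lemma~6]{lcxj}. The second approach, followed by \citet{sm} and
\citet{bw}, is the most economical one known to us. It avoids third derivatives
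through an ergodic theorem in Banach spaces, and it replaces \eqref{eq:usual} by
a uniform approximation of the score. In both approaches one has to
differentiate the initialized recursion, prove that the differentiated recursion
is stable, and carry the resulting error through the score formula.

This paper shows that this work can be omitted. The key observation is that the
unnormalized error $R_T=T(\widetilde L_T-L_T)$ converges uniformly to a
\emph{continuous} function. The initial values therefore act like a continuous
log prior density, which is asymptotically constant on shrinking neighborhoods
of $\bt_0$. A constant is invisible to an argument that compares values of the
criterion.

The proof is simpler than the established ones in three respects. First, and
most importantly, $\widetilde L_T$ and the initialized recursion are never
differentiated. The one bound on the initial values that gives consistency also
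gives asymptotic normality. Second, a single short lemma does the work of both
the covering argument for consistency and the uniform law of large numbers for
the Hessian. Third, the argument runs along a fixed sample path, without a
first-order condition, the inverse of a sample Hessian, or a preliminary rate of
convergence. The only limit theorems quoted are Birkhoff's ergodic theorem and
the martingale central limit theorem. No result of \citet{gj} is used.

The individual devices have well-known sources. The consistency argument goes
back to \citet{wald} and \citet{pfanzagl}. Lemma~\ref{lem:fatou} is an elementary
case of the ergodic theorems for random functions of \citet{kw} and \citet{chs}.
Comparing an estimator with the minimizer of a quadratic approximation is the
method of \citet[Chapter~VII]{pollard} and \citet[Theorem~5.23]{vdv}; see also
\citet{andrews}. Summable bounds on the initialization error are familiar from
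consistency proofs such as that of \citet{sm}, and the irrelevance of a
continuous prior is classical in Bayesian asymptotics. Our contribution is to
combine these ideas so that \eqref{eq:usual} and its variants become
unnecessary. The comparisons above concern the cited literature; we have not
consulted the separate supplement that contains the proofs of \citet{gj}.

Section~\ref{sec:model} recalls the model and its identification.
Section~\ref{sec:qmle} defines the estimator and states the results, and
Section~\ref{sec:conclusion} closes with some remarks on scope. Complete proofs
are given in the supplement at the end of this paper.

\medskip
\noindent\textit{Notation.}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of
a matrix. The symbols $\rho(\cdot)$, $\lambda_{\min}(\cdot)$ and $\otimes$ stand
for the spectral radius, the smallest eigenvalue and the Kronecker product.
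Matrix square roots are symmetric. The gradient, the Hessian and the derivative
in direction $\bv$, all with respect to $\bt$, are $\nabla$, $\nabla^2$ and
$\partial_\bv$. The letter $c$ denotes a finite nonrandom constant that may
change from one occurrence to the next.

\section{The T-BEKK model}\label{sec:model}

\subsection{Model specification}

Let $\bx_t\in\R^d$, $t\in\mathbb Z$, be the vectorization of a
$d_1\times\cdots\times d_m$ tensor, where $d=d_1\cdots d_m$ is fixed, and put
$\F_t=\sigma(\bx_u:u\le t)$. In the T-BEKK model, the conditional covariance
$H_t=\operatorname{Var}(\bx_t\mid\F_{t-1})$ obeys
\begin{equation}\label{eq:model}
\bx_t=H_t^{1/2}\be_t,\qquad
H_t=\Omega+A\bx_{t-1}\bx_{t-1}^\top A^\top+BH_{t-1}B^\top,
\end{equation}
where
\[
\Omega=\Omega_m\otimes\cdots\otimes\Omega_1,\qquad
A=A_m\otimes\cdots\otimes A_1,\qquad
B=B_m\otimes\cdots\otimes B_1.
\]
The factors with index $k$ are $d_k\times d_k$ matrices, and
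$\Omega_k=C_kC_k^\top$. The innovations $\be_t$ are i.i.d.\ with mean zero and
covariance $I_d$, and $\be_t$ is independent of $\F_{t-1}$.

The free entries of $\{C_k,A_k,B_k\}_{k=1}^m$ form the parameter
$\bt\in\Theta\subset\R^p$, whose true value is $\bt_0\in\Theta$. With
$\Omega,A,B$ evaluated at an arbitrary $\bt\in\Theta$, the stationary covariance
sequence generated by the recursion is
\begin{equation}\label{eq:series}
H_t(\bt)=\sum_{j=0}^\infty
B^j\bigl(\Omega+A\bx_{t-1-j}\bx_{t-1-j}^\top A^\top\bigr)(B^\top)^j .
\end{equation}
Convergence of this series is part of Proposition~\ref{prop:init} below.

\subsection{Identification}

Scalars can be moved between the factors of a Kronecker product, so a
normalization is needed. We use Assumption~2.4 of \citet{gj}.

\begin{assumption}\label{ass:id}
Every $\bt\in\Theta$ has the following properties.
\begin{enumerate}
\item Each $C_k$ is lower triangular with positive diagonal.
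\item The $(1,1)$ entries of $C_k,A_k,B_k$ equal one for $k\ge2$, and those of
$A_1,B_1$ are positive.
\item The matrices $\Omega,A,B$ take the same values at $\bt$ and $\bt_0$
whenever $H_t(\bt)=H_t(\bt_0)$ almost surely for all $t$.
\end{enumerate}
\end{assumption}

\begin{proposition}\label{prop:id}
Under Assumption~\ref{ass:id}, $\bt_0$ is the only $\bt\in\Theta$ such that
$H_t(\bt)=H_t(\bt_0)$ almost surely for all $t$.
\end{proposition}

This is the only place where the tensor structure matters. Elsewhere we use only
that $\Omega,A,B$ are continuous in $\bt$, together with the assumptions below.

\section{QMLE and asymptotic theory}\label{sec:qmle}

\subsection{Gaussian quasi-maximum likelihood estimation}

The stationary criterion is
\[
L_T(\bt)=\frac1T\sum_{t=1}^T\ell_t(\bt),\qquad
\ell_t(\bt)=\log\det H_t(\bt)+\bx_t^\top H_t(\bt)^{-1}\bx_t .
\]
Let $\widetilde H_t(\bt)$ be produced by the recursion in \eqref{eq:model} at
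$\bt$, started from $\widetilde H_0=I_d$ with $\bx_0$ replaced by $\bm 0$.
Substituting $\widetilde H_t(\bt)$ for $H_t(\bt)$ defines $\widetilde\ell_t$ and
$\widetilde L_T$. The QMLE $\est_T$ is any measurable minimizer of
$\widetilde L_T$ over $\Theta$. In terms of the total initialization error
\[
R_T(\bt)=\sum_{t=1}^T\{\widetilde\ell_t(\bt)-\ell_t(\bt)\},
\]
the minimizing property reads
\begin{equation}\label{eq:basic}
L_T(\est_T)-L_T(\bt)\le\frac{R_T(\bt)-R_T(\est_T)}{T}
\qquad\text{for all }\bt\in\Theta .
\end{equation}
We use nothing about the estimator beyond this inequality.

\subsection{Regularity conditions}

The next three conditions are Assumptions~3.1--3.3 of \citet{gj}.

\begin{assumption}\label{ass:erg}
The sequence $\{\bx_t\}$ is strictly stationary and ergodic, and $\|\bx_t\|$ has
a finite moment of some order $s_x>0$.
\end{assumption}

\begin{assumption}\label{ass:ps}
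The set $\Theta$ is compact. For some $\delta>0$ and $\gamma\in(0,1)$, the bounds
$\lambda_{\min}(\Omega)\ge\delta$ and $\rho(B\otimes B)\le\gamma$ hold throughout
$\Theta$.
\end{assumption}

\begin{assumption}\label{ass:deriv}
Almost surely, each $H_t(\cdot)$ is twice continuously differentiable on a fixed
neighborhood $N$ of $\bt_0$. For all $i,j$, the suprema over $\bt\in N$ of the
norms of
\[
H_t(\bt)^{-1/2}\frac{\partial^2H_t(\bt)}{\partial\theta_i\partial\theta_j}
H_t(\bt)^{-1/2},\quad
H_t(\bt)^{-1/2}\frac{\partial H_t(\bt)}{\partial\theta_i}H_t(\bt)^{-1/2},\quad
H_t(\bt)^{-1/2}H_t(\bt_0)^{1/2}
\]
have finite moments of orders $s>1$, $q>2$ and $r>2$, respectively, where
$2/q+2/r=1$ and $1/s+2/r=1$.
\end{assumption}

The following proposition contains all that we need about the initial values. It
involves no derivatives.

\begin{proposition}\label{prop:init}
Let Assumptions~\ref{ass:erg} and~\ref{ass:ps} hold.
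\begin{enumerate}
\item Almost surely, \eqref{eq:series} converges uniformly on $\Theta$,
$H_t(\bt_0)=H_t$, and $\ell_t$ is continuous with $\ell_t\ge d\log\delta$.
Moreover, $\ell_t(\bt_0)$ is integrable.
\item Almost surely, $R_T$ converges uniformly on $\Theta$ to a continuous
function $R$.
\end{enumerate}
\end{proposition}

\subsection{Consistency and asymptotic normality}

By Proposition~\ref{prop:init}(ii), the right side of \eqref{eq:basic} is
$O(T^{-1})$ uniformly in $\bt$. Taking $\bt=\bt_0$ leads to the first result,
which is Theorem~3.5 of \citet{gj}.

\begin{theorem}\label{th:cons}
If Assumptions~\ref{ass:id}, \ref{ass:erg} and~\ref{ass:ps} hold, then
$\est_T\to\bt_0$ almost surely.
\end{theorem}

Once $\est_T$ is consistent, continuity of $R$ improves the right side of
\eqref{eq:basic} to $o(T^{-1})$ along any sequence $\bt=\bt_T\to\bt_0$. This is
the precision needed to locate the minimizer of a locally quadratic function to
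within $o(T^{-1/2})$. Put
\[
\J_0=\E\,\nabla^2\ell_t(\bt_0),\qquad
\I_0=\E\{\nabla\ell_t(\bt_0)\nabla\ell_t(\bt_0)^\top\}.
\]

\begin{theorem}\label{th:an}
Let Assumptions~\ref{ass:id} and \ref{ass:erg}--\ref{ass:deriv} hold, let $\bt_0$
lie in the interior of $\Theta$, and let $\J_0$ be positive definite. Then,
almost surely,
\begin{equation}\label{eq:bahadur}
\est_T-\bt_0=-\J_0^{-1}\nabla L_T(\bt_0)
+o\bigl(\|\nabla L_T(\bt_0)\|+T^{-1/2}\bigr).
\end{equation}
If also $\E\|\be_t\|^4<\infty$, then $\I_0$ is finite and
\begin{equation}\label{eq:an}
\sqrt T\,(\est_T-\bt_0)\xrightarrow{d}
\mathcal N\bigl(\bm 0,\J_0^{-1}\I_0\J_0^{-1}\bigr).
\end{equation}
\end{theorem}

The limit \eqref{eq:an} is Theorem~3.6 of \citet{gj}, except that $\I_0$ is
allowed to be singular here. Under the fourth-moment condition, the remainder in
\eqref{eq:bahadur} is $o_p(T^{-1/2})$, which gives their Bahadur
representation~(3.2) as well.

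\section{Conclusion}\label{sec:conclusion}

Consistency and asymptotic normality of the T-BEKK QMLE both follow from
inequality \eqref{eq:basic}. The first comes from evaluating it at $\bt_0$, and
the second from evaluating it at $\bt_0-\J_0^{-1}\nabla L_T(\bt_0)$. The case
$m=1$ covers the ordinary BEKK$(1,1)$ model.

Our treatment of the initial values applies to any criterion whose
initialization errors are continuous in the parameter and summable in the
supremum norm. It need not apply under slowly decaying memory. We have also not
revisited the covariance estimators, tests or factor extension of \citet{gj},
some of which involve derivatives of $\widetilde H_t$ by definition.

\section*{Supplementary Material}

\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theHsection}{S.\arabic{section}}

We use two classical theorems. Under Assumption~\ref{ass:erg}, any sequence
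$Y_t=f(\bx_t,\bx_{t-1},\ldots)$ with $f$ measurable is stationary and ergodic.
For such a sequence the following hold.
\begin{itemize}
\item \emph{Birkhoff's theorem.} If $Y_t$ is real with integrable negative part,
then $T^{-1}\sum_{t=1}^TY_t\to\E Y_1\in(-\infty,\infty]$ almost surely. (The case
of infinite mean follows by truncation.)
\item \emph{The martingale central limit theorem} (\citealp{billingsley}, with the
Cram\'er--Wold device). If $Y_t$ is a square-integrable vector and
$\E(Y_t\mid\F_{t-1})=\bm 0$, then
$T^{-1/2}\sum_{t=1}^TY_t\xrightarrow{d}\mathcal N(\bm 0,\E Y_1Y_1^\top)$.
\end{itemize}

\section{Auxiliary lemmas}

The first lemma is an ergodic version of Fatou's lemma. Its null set does not
depend on the parameter sequence, which may therefore be chosen after the sample
path is fixed.

\begin{lemma}\label{lem:fatou}
Let Assumption~\ref{ass:erg} hold and let $\Gamma\subset\R^p$ be compact. Let
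$g_t(\bt)=g(\bt;\bx_t,\bx_{t-1},\ldots)$ be measurable and almost surely
continuous on $\Gamma$, and let $\inf_\Gamma g_1$ have integrable negative part.
Then, with probability one, for all sequences $T_k\to\infty$ and $\bt_k\to\bt$ in
$\Gamma$,
\[
\liminf_{k\to\infty}\frac1{T_k}\sum_{t=1}^{T_k}g_t(\bt_k)\ge\E g_1(\bt).
\]
If $\E\sup_\Gamma|g_1|<\infty$, then these averages converge to $\E g_1(\bt)$.
\end{lemma}

\begin{proof}
Apply Birkhoff's theorem to $\inf_{V\cap\Gamma}g_t$ for each of the countably
many open balls $V$ that have rational center and radius and meet $\Gamma$. Fix a
sample path on which all these limits hold. Given $\bt_k\to\bt$, choose such
balls $V_1\supset V_2\supset\cdots$ containing $\bt$, with radii tending to zero.
For each $n$, the points $\bt_k$ eventually lie in $V_n$, so the lower limit is
at least $\E\inf_{V_n\cap\Gamma}g_1$. As $n\to\infty$, this increases to
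$\E g_1(\bt)$ by continuity and monotone convergence. For the last claim, apply
the result to both $g$ and $-g$.
\end{proof}

The second lemma concerns only the stationary criterion.

\begin{lemma}\label{lem:score}
Let Assumptions~\ref{ass:erg}--\ref{ass:deriv} hold, and let $N_0$ be a closed
ball centered at $\bt_0$ and contained in the interior of $N\cap\Theta$. Then
$\E\sup_{N_0}\|\nabla^2\ell_t\|<\infty$. The score $\nabla\ell_t(\bt_0)$ is
integrable and has mean zero given $\F_{t-1}$. It is square integrable if
$\E\|\be_t\|^4<\infty$.
\end{lemma}

\begin{proof}
Fix $\bv\in\R^p$. For $\bt\in N_0$, write $G=H_t(\bt)^{-1/2}$ and
\[
P=G\,\partial_\bv H_t(\bt)\,G,\qquad
Q=G\,\partial_\bv^2H_t(\bt)\,G,\qquad \by=G\bx_t .
\]
Then $M(\tau)=GH_t(\bt+\tau\bv)G=I_d+\tau P+\tfrac12\tau^2Q+o(\tau^2)$, and
$\ell_t(\bt+\tau\bv)$ differs from $\log\det M(\tau)+\by^\top M(\tau)^{-1}\by$ by
a term free of $\tau$. The expansions
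$\log\det(I_d+X)=\tr X-\tfrac12\tr X^2+\cdots$ and
$(I_d+X)^{-1}=I_d-X+X^2-\cdots$ give
\begin{equation}\label{eq:deriv}
\partial_\bv\ell_t=\tr P-\by^\top P\by,\qquad
\partial_\bv^2\ell_t=\tr(Q-P^2)+\by^\top(2P^2-Q)\by .
\end{equation}

Put $U=\sup_{N_0}(\|Q\|+\|P\|^2)$ and $W=\sup_{N_0}\|GH_t(\bt_0)^{1/2}\|\ge1$. By
Proposition~\ref{prop:init}(i), $\bx_t=H_t(\bt_0)^{1/2}\be_t$. Hence
$\|\by\|\le W\|\be_t\|$ and
\[
\sup_{N_0}|\partial_\bv^2\ell_t|\le(d+2\|\be_t\|^2)\,UW^2 .
\]
Assumption~\ref{ass:deriv} forces $q=2s$, so $U\in L^s$ and $W^2\in L^{r/2}$.
Thus $UW^2$ is integrable by H\"older's inequality. It is also
$\F_{t-1}$-measurable and hence independent of $\be_t$, so the right side is
integrable. Taking for $\bv$ the coordinate vectors and their pairwise sums
bounds every entry of the Hessian.

At $\bt=\bt_0$ we have $\by=\be_t$, so
$\partial_\bv\ell_t(\bt_0)=\tr\{P(I_d-\be_t\be_t^\top)\}$. Here
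$P\in L^q\subset L^2$ is $\F_{t-1}$-measurable, while $I_d-\be_t\be_t^\top$ is
centered and independent of $\F_{t-1}$. The claims about the score follow.
\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of Proposition~\ref{prop:id}]
By Assumption~\ref{ass:id}(iii), it suffices to recover $\bt$ from $\Omega,A,B$.
Each of them has the form $M=M_m\otimes\cdots\otimes M_1$ with $(M_1)_{11}>0$ and
$(M_k)_{11}=1$ for $k\ge2$. Set the row and column indices of every mode other
than $k$ equal to one. The resulting submatrix of $M$ is $M_1$ if $k=1$, and
$(M_1)_{11}M_k$ if $k\ge2$. So $M$ determines its factors. Finally, $\Omega_k$
determines its Cholesky factor $C_k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:init}]
Fix $\beta\in(\gamma,1)$. Since $\rho(B)^2=\rho(B\otimes B)\le\gamma$, the
resolvent $(zI_d-B)^{-1}$ is continuous, and hence bounded, on the compact set
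$\{|z|=\sqrt\beta\}\times\Theta$. Cauchy's formula
$B^j=(2\pi\mathrm i)^{-1}\oint_{|z|=\sqrt\beta}z^j(zI_d-B)^{-1}\,dz$ therefore
gives $\sup_\Theta\|B^j\|^2\le c\beta^j$. Define
\[
Z=\sum_{t\in\mathbb Z}\beta^{|t|}\bigl(1+\|\bx_t\|^2\bigr).
\]
For $a=\min(1,s_x/2)$, subadditivity of $u\mapsto u^a$ gives
$\E Z^a\le\sum_t\beta^{a|t|}(1+\E\|\bx_t\|^{2a})<\infty$. Thus $1\le Z<\infty$
almost surely and $\E\log Z<\infty$.

(i) By stationarity we may take $t=1$. The $j$th term of \eqref{eq:series} has
norm at most $c\beta^j(1+\|\bx_{-j}\|^2)$. So the series converges uniformly, its
sum is continuous, and all eigenvalues of $H_1(\bt)$ lie in $[\delta,cZ]$. In
particular, $\ell_1$ is continuous and $\ell_1\ge d\log\delta$.

Iterating \eqref{eq:model} at $\bt_0$ shows that $H_1$ exceeds the sum of the
first $n$ terms of \eqref{eq:series} by $B^nH_{1-n}(B^\top)^n$. This tends to
zero in probability, because the conditional covariances of a stationary sequence
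are stationary. Hence $H_1(\bt_0)=H_1$, and
$\ell_1(\bt_0)\le d\log(cZ)+\|\be_1\|^2$ is integrable.

(ii) The sequences $\widetilde H_t(\bt)$ and $H_t(\bt)$ obey the same recursion
for $t\ge2$, and $\widetilde H_1(\bt)=\Omega+BB^\top$. Therefore
\[
\|\widetilde H_t(\bt)-H_t(\bt)\|
=\bigl\|B^{t-1}\{\widetilde H_1(\bt)-H_1(\bt)\}(B^\top)^{t-1}\bigr\|
\le c\beta^tZ,\qquad t\ge1 .
\]
Both matrices lie in the convex set of symmetric $H$ with
$\lambda_{\min}(H)\ge\delta$. On this set, the derivative of
$H\mapsto\log\det H+\bx^\top H^{-1}\bx$ in a direction $\Delta$ is
$\tr(H^{-1}\Delta)-\bx^\top H^{-1}\Delta H^{-1}\bx$, which is at most
$c(1+\|\bx\|^2)\|\Delta\|$ in absolute value. By the mean value theorem,
\[
\sum_{t=1}^\infty\sup_\Theta|\widetilde\ell_t-\ell_t|
\le cZ\sum_{t=1}^\infty\beta^t\bigl(1+\|\bx_t\|^2\bigr)\le cZ^2<\infty .
\]
So the $R_T$ are the partial sums of a uniformly convergent series of continuous
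functions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cons}]
Let $L(\bt)=\E\ell_1(\bt)\in(-\infty,\infty]$. For fixed $\bt$, put
$K=H_1^{1/2}H_1(\bt)^{-1}H_1^{1/2}$, so that
\[
\ell_1(\bt)-\ell_1(\bt_0)=\be_1^\top(K-I_d)\be_1-\log\det K .
\]
The left side has integrable negative part by Proposition~\ref{prop:init}(i), and
$K$ is independent of $\be_1$. Integrating over $\be_1$ first gives
\[
L(\bt)-L(\bt_0)=\E\sum_{i=1}^d(\kappa_i-1-\log\kappa_i)\ge0,
\]
where the $\kappa_i>0$ are the eigenvalues of $K$. Equality forces $K=I_d$, that
is, $H_1(\bt)=H_1(\bt_0)$ almost surely. By stationarity and
Proposition~\ref{prop:id}, $\bt_0$ is the unique minimizer of $L$.

Now fix a sample path on which $L_T(\bt_0)\to L(\bt_0)$ and on which the
conclusions of Proposition~\ref{prop:init}(ii) and of Lemma~\ref{lem:fatou}, with
$g_t=\ell_t$ and $\Gamma=\Theta$, hold. If a subsequence $\est_{T_k}$ converges
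to $\bt$, then the lemma and \eqref{eq:basic} give
\[
L(\bt)\le\liminf_k L_{T_k}(\est_{T_k})
\le\lim_k\{L_{T_k}(\bt_0)+O(T_k^{-1})\}=L(\bt_0).
\]
Hence $\bt=\bt_0$. Since $\Theta$ is compact, $\est_T\to\bt_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:an}]
Write $|\bv|_\J^2=\bv^\top\J_0\bv$, and put
\[
\bt_T^*=\bt_0-\J_0^{-1}\nabla L_T(\bt_0),\qquad
a_T=|\est_T-\bt_T^*|_\J,\qquad b_T=|\bt_T^*-\bt_0|_\J .
\]
With probability one, the following three statements hold.
\begin{enumerate}
\item $\est_T\to\bt_0$ and $\bt_T^*\to\bt_0$. The first limit is
Theorem~\ref{th:cons}. The second is Birkhoff's theorem for the score, which is
centered by Lemma~\ref{lem:score}.
\item $R_T(\bt_T)\to R(\bt_0)$ for every sequence $\bt_T\to\bt_0$, by
Proposition~\ref{prop:init}(ii).
\item $\nabla^2L_T(\bt_T)\to\J_0$ for every sequence $\bt_T\to\bt_0$. This is
Lemma~\ref{lem:fatou} for the entries of $\nabla^2\ell_t$ on $\Gamma=N_0$, with
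the envelope from Lemma~\ref{lem:score}.
\end{enumerate}
Fix such a sample path.

Let $\bt_T\to\bt_0$ be any sequence and write $\bm h_T=\bt_T-\bt_0$. Taylor's
formula with the Lagrange remainder, together with (iii), gives
\begin{align*}
L_T(\bt_T)-L_T(\bt_0)
&=\bm h_T^\top\nabla L_T(\bt_0)+\tfrac12|\bm h_T|_\J^2+o(|\bm h_T|_\J^2)\\
&=\tfrac12|\bt_T-\bt_T^*|_\J^2-\tfrac12b_T^2+o(|\bm h_T|_\J^2).
\end{align*}
Apply this to $\est_T$ and to $\bt_T^*$ and subtract, noting that
$|\est_T-\bt_0|_\J\le a_T+b_T$. Since $\bt_T^*\in\Theta$ for large $T$,
inequality \eqref{eq:basic} and (ii) yield
\[
\tfrac12a_T^2+o(a_T^2+b_T^2)
=L_T(\est_T)-L_T(\bt_T^*)
\le\frac{R_T(\bt_T^*)-R_T(\est_T)}{T}=o(T^{-1}).
\]
Absorbing $o(a_T^2)$ into $\tfrac12a_T^2$ gives $a_T^2=o(b_T^2+T^{-1})$, which is
\eqref{eq:bahadur}.

If $\E\|\be_t\|^4<\infty$, then Lemma~\ref{lem:score} and the martingale central
limit theorem show that $\I_0$ is finite and
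$\sqrt T\,\nabla L_T(\bt_0)\xrightarrow{d}\mathcal N(\bm 0,\I_0)$. The remainder
in \eqref{eq:bahadur} is then $o_p(T^{-1/2})$, and \eqref{eq:an} follows from
Slutsky's lemma.
\end{proof}

\end{document}
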